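# EXACT WORK LAWS FOR SHARED EVALUATION CACHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reference model and $M$ candidates have been scored on $h$ shared examples. How many fresh evaluations are needed to estimate every candidate–reference difference with mean squared error at most $d$, for all bounded score laws? Recent work found bounded, $\sqrt M$ and linear regimes around $d_0(h)=1/[4(\sqrt h+1)^2]$, with matching constants only as $h\to\infty$. We show that one convex program gives the optimal adaptive work for every $h$, $M$ and $d$, up to an explicit additive error. For fixed $h$ this determines the coefficients of both $M$ and $\sqrt M$. In particular, critical work is $2(\sqrt h+1)\sqrt{(h+\sqrt h+1)M}+O_h(M^{1/4})$. At and below the threshold we determine the precommitted optimum up to an additive constant. For all but a discrete set of targets below $d_0(h+1)$, adaptivity saves $\Theta(M^{1/4})$ evaluations. The additive bound extends to all comparison graphs and prices.

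## 1 INTRODUCTION

A stored table of model scores is often too small for the precision that a later report requires. New evaluations can then go to the reference, which enters every comparison, or to individual candidates.

The paper *Precision Thresholds for Shared Evaluation Caches* (Anonymous, 2027), cited below as [A], posed this as a minimax problem. Its main theorem says that, for fixed $h$, optimal fresh work is $O(1)$, $\Theta(\sqrt M)$ or $\Theta(M)$ according as $d$ is above, at or below $d_0(h)$. Its upper and lower bounds in the last two regimes differ by constant factors unless the cache grows. This leaves a basic question:

> *what does refinement cost when the cache stays finite, and how much of that cost can adaptivity remove?*

The obstacle is in the lower bound. The argument of [A] measures risk and spending under one product prior. Under that prior, some candidates look more uncertain than others once the cache is read, and a policy gains a constant factor by favoring them.

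We measure risk and spending under different priors. The candidate whose risk is being measured keeps the least favorable beta prior. All other candidates are drawn from that prior reweighted by the score variance. They then look uncertain just often enough to cancel the gain.

### 1.1 Overview of Our Results

**Exact finite-cache transition.** Theorem 1 bounds optimal work on both sides for all parameters and gives its two leading terms at fixed $h$. Theorem 2 extends the transition window of [A] to every cache size and gives a first-order law that is uniform in $h$ and $d$.

**Adaptivity and precommitment.** Theorem 3 determines the precommitted optimum up to $O(1)$ and identifies $M^{1/4}$ as the order at which adaptivity helps.

**General comparison graphs.** Theorem 4 treats every graph and price vector, with an error charged only to a vertex cover. It also strengthens the high-precision lower bound of [A].

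**Related work.** Appendix B discusses earlier work and the ingredients taken from it.

## 2 PRELIMINARIES

We use the model of [A]. Let $H=(V,F)$ be a finite graph without isolated vertices, with prices $c_i>0$. Score vectors $Y_1,Y_2,\dots\in[0,1]^V$ are i.i.d. from an arbitrary unknown law. The first $h\ge1$ are observed in full at no cost.

Before each later row, a policy chooses which coordinates to observe and pays their prices. It may use past observations, randomize and stop. A procedure is *feasible* for $0<d<1$ if it estimates each edge's mean difference with MSE at most $d$ under every law. The MSE averages over the cache, the fresh rows and the randomization.

Let $W^\star$ be the infimum of the costs that a feasible procedure can guarantee never to exceed. Let $W^{\rm pre}\ge W^\star$ be the same quantity for *precommitted* policies, which draw all queries independently of the scores.

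We work with $X=2Y-1$, means $\xi_i=\mathbb EX_i$ and target $D=4d$. Write $N_i$ for the number of observations of coordinate $i$, including the cache, and $S_i$ for their sum. A *sign* is a $\pm1$-valued variable. Put $m(n)=(\sqrt n+1)^{-2}$, so that $d_0(h)=m(h)/4$.

For real $n\ge1$, let $k=\lfloor n\rfloor$ and let $K_n\in\{k,k+1\}$ be random with mean $n$. Define

$$
\phi_a(n)=\frac a{a+1}\,\mathbb E\frac1{K_n+a},\qquad g(n)=\max_{a>0}\phi_a(n).
$$

Let $a(n)$ be the maximizer, and set

$$
\Gamma(n)=\frac{(a+1)(k+a)(k+1+a)}{a}\quad\text{at }a=a(n).
$$

At an integer $k$, we have $a(k)=\sqrt k$, $g(k)=m(k)$ and $\Gamma(k)=(\sqrt k+1)^2(k+\sqrt k+1)$.

**Lemma 1.**

1. *The maximizer $a(n)$ is unique and lies in $[\sqrt k,\sqrt{k+1}]$. Both $a$ and $g$ are smooth on each $[k,k+1]$.*
2. *The function $g$ is convex and decreases strictly to zero. At $n$ it has the same one-sided derivatives as $\phi_{a(n)}$. The right derivative is $-1/\Gamma(n)$, and $k^2\le\Gamma(n)\le(a(n)+1)^4$.*
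3. *Let $S$ be the sum of $K_n$ i.i.d. variables in $[-1,1]$ that are independent of $K_n$. Then $S/(K_n+a(n))$ estimates their mean with MSE at most $g(n)$, with equality for signs.*

Part 3 is the known equalizer for a random sample size (He, 1990; Amrhein, 1995; [A], Theorem 4).

## 3 THE EXACT FINITE-CACHE TRANSITION

Take a unit-price star with reference $0$ and $M$ candidates. Define

$$
\Lambda=\min\{M(n-h)+r:\ n\ge h,\ r>0,\ g(n)+1/r\le4d\},\tag{1}
$$

and let $r_*\le\Lambda$ be the value of $r$ at a minimizer.

**Theorem 1.** *For all $h,M\ge1$ and $0<d<1$,*

$$
\Lambda-2\sqrt{r_*}-h-23\ \le\ W^\star\ \le\ W^{\rm pre}\ \le\ \Lambda+2.\tag{2}
$$

*Fix $h$ and $d\le d_0(h)$, and let $\nu\ge h$ solve $g(\nu)=4d$. As $M\to\infty$,*

$$
W^\star=(\nu-h)M+2\sqrt{\Gamma(\nu)M}+O_{h,d}(M^{1/4}).\tag{3}
$$

*In particular, at $d=d_0(h)$,*

$$
W^\star=2(\sqrt h+1)\sqrt{(h+\sqrt h+1)M}+O_h(M^{1/4}).\tag{4}
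$$

Both growing error terms in (2) have the right order. Theorem 3 shows this for $\sqrt{r_*}$. For $h$, take $d=m(h)$, where the cache suffices but $\Lambda\ge1/(4d)\ge h/4$.

The function $\Gamma$ jumps at the integers. Each $d_0(k)$ with $k>h$ is therefore a further threshold, at which the coefficient of $\sqrt M$ is discontinuous.

**Theorem 2.** *Let $M\to\infty$, with $h$ fixed or varying arbitrarily.*

1. *If $\sqrt{\Gamma(h)M}\,[d-d_0(h)]\to t\in\mathbb R$, then*
$$
\frac{W^\star}{\sqrt{\Gamma(h)M}}\to\Psi(t)=\begin{cases}2-4t,&t\le1/4,\\ 1/(4t),&t\ge1/4.\end{cases}
$$
2. *If $d<m(2h)$ and $\Lambda\to\infty$, then $W^\star/\Lambda\to1$.*

For $d\ge m(2h)$, Theorem 5 of [A] gives $W^\star$ exactly. Part 2 thus completes the first-order description whenever the library and the work both diverge. For example, if $h,M\to\infty$ and $dh\to\delta\in(1/4,1/2)$, then $W^\star/h\to1/(4\delta-1)$.

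The upper bound in (2) combines the count lottery and the independent reference block of [A] with Lemma 1. The new step is the lower bound.

Let $\pi_a$ have density proportional to $(1-\xi^2)^{a/2-1}$ on $(-1,1)$. For signs observed under any bounded stopping rule, the Bayes risk under $\pi_a$ equals

$$
\mathbb E_{\pi_a}\frac{1-\xi^2}{N+a}=\mathbb E_{\pi_{a+2}}\,\phi_a(N).
$$

Risk under $\pi_a$ is therefore determined by the law of the count under $\pi_{a+2}$. We charge the budget with every candidate drawn from $\pi_{a+2}$, and switch one candidate at a time to $\pi_a$. The switch also changes the law of the reference count. Averaged over candidates, that effect costs at most 22 evaluations. Appendix C gives the proofs.

## 4 THE PRICE OF PRECOMMITMENT

Theorem 1 shows that adaptivity changes neither of the first two terms. To describe the third, put

$$
\sigma(n)^2=\frac{\operatorname{Var}(u)}{\mathbb Eu^2},\qquad u=\frac1{K_n+a(n)}.
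$$

Then $0\le\sigma(n)<1$, and $\sigma(n)=0$ exactly when $n$ is an integer.

**Theorem 3.** *Fix $h$ and $d\le d_0(h)$. Let $g(\nu)=4d$ and $\rho=\sqrt{\Gamma(\nu)M}$. As $M\to\infty$,*

$$
W^{\rm pre}=(\nu-h)M+2\rho-2\sigma(\nu)\sqrt\rho+O_{h,d}(1),\tag{5}
$$

$$
W^\star\ge(\nu-h)M+2\rho-2\sqrt\rho-O_{h,d}(1).\tag{6}
$$

*If $\nu>h+1$ and $\nu$ is not an integer, then*

$$
W^{\rm pre}-W^\star=\Theta_{h,d}(M^{1/4}).\tag{7}
$$

Shrinking the reference estimate would save about $2\sqrt\rho$ evaluations, but its bias interacts with the candidate's bias. A precommitted plan can cancel the interaction by letting the shrinkage depend on the candidate's random count. This recovers the fraction $\sigma(\nu)$ of the saving. An adaptive policy recovers strictly more, because it can also choose which candidates receive the last observation. Appendix D gives the proofs.

## 5 GENERAL COMPARISON GRAPHS

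Let $B$ be any vertex cover of $H$. Call its vertices references, and call those of $I=V\setminus B$ candidates. Put $\bar c=\max_{i\in I}c_i$, with $\bar c=0$ if $I$ is empty. For variables $n_i\ge h$ and $r_j>0$, set $v_i=g(n_i)$ on $I$ and $v_j=1/r_j$ on $B$. Define

$$
\Lambda=\min\Big\{\sum_{i\in I}c_i(n_i-h)+\sum_{j\in B}c_jr_j:\ v_p+v_q\le4d\ \text{ for all }pq\in F\Big\}.\tag{8}
$$

**Theorem 4.** *For every graph, price vector, cover, $h\ge1$ and $0<d<1$, any minimizer of (8) satisfies*

$$
\Lambda-\sum_{j\in B}\Big[c_j\big(2\sqrt{r_j}+h+\tfrac12\big)+22\sqrt{c_j\bar c}\Big]\le W^\star\le W^{\rm pre}\le\Lambda+\bar c+\sum_{j\in B}c_j.
$$

With $B=V$, we have $\Lambda=A/d$, where $A$ is the allocation constant of [A]. Writing $C=\sum_jc_j$, Cauchy–Schwarz gives

$$
W^\star\ge A/d-2\sqrt{AC/d}-(h+\tfrac12)C.
$$

The corresponding bound in Theorem 5 of [A] has coefficient $2\pi$ in place of $2$.

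For small covers, the graph enters through a load-balancing problem. Let each candidate split unit mass among its neighbors, and let $\ell_j$ be the mass received by reference $j$. Let $\mathcal S$ be the maximum of $\sum_{j\in B}\sqrt{\ell_j}$ over all such splits.

**Corollary 1.** *Fix $h$ and $d\le d_0(h)$, and let $g(\nu)=4d$. At unit prices, uniformly over graphs and covers,*

$$
W^\star=(\nu-h)|I|+2\sqrt{\Gamma(\nu)}\,\mathcal S+O_{h,d}\big(|B|+\sqrt{|B|\mathcal S}\big).
$$

For example, comparing every candidate with every reference gives $\mathcal S=\sqrt{|B||I|}$.

## 6 NUMERICAL COMPARISON

The table shows the coefficient of $\sqrt M$ at $d=d_0(h)$. The earlier bounds come from Proposition 2 of [A].

| $h$ | Lower bound in [A] | Exact value (4) | Upper bound in [A] |
|---|---|---|---|
| 1 | 3.82 | 6.93 | 7.14 |
| 4 | 11.00 | 15.87 | 16.00 |
| 192 | 399.06 | 427.34 | 427.36 |

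## 7 CONCLUSION

For a fixed cache, the cost of refinement has explicit coefficients at orders $M$ and $\sqrt M$. Adaptivity saves at most order $M^{1/4}$, and this order is attained.

We have not determined the adaptive coefficient of $M^{1/4}$, or the exact order of the adaptivity gap when $\nu$ is an integer or $\nu<h+1$. The error in Theorem 4 can also be of first order for graphs with no small vertex cover.

## REFERENCES

- P. Amrhein. Minimax estimation of proportions under random sample size. *JASA*, 90, 1995.
- Anonymous. Precision thresholds for shared evaluation caches. Submission to ICLR 2027. Cited as [A].
- A. Antos, V. Grover, and C. Szepesvári. Active learning in multi-armed bandits. *ALT*, 2008.
- P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, 9, 1981.
- J.-C. Deville and Y. Tillé. Efficient balanced sampling: the cube method. *Biometrika*, 91, 2004.
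- R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.
- L. Goldstein and G. Reinert. Stein's method for the beta distribution and the Pólya–Eggenberger urn. *J. Appl. Probab.*, 50, 2013.
- B. Hajek. Performance of global load balancing by local adjustment. *IEEE Trans. Inform. Theory*, 36, 1990.
- K. He. An ancillarity paradox in the estimation of multinomial probabilities. *JASA*, 85, 1990.
- J. L. Hodges and E. L. Lehmann. Some problems in minimax point estimation. *Ann. Math. Statist.*, 21, 1950.
- Y.-S. W. Lin, D. W. Ham, and I. Bojinov. Benefits and costs of adaptive sampling. arXiv:2604.24652, 2026.
- T. Sudijono, E. Dobriban, and E. Tchetgen Tchetgen. Sharp minimax theory for randomized experiments. arXiv:2608.13822, 2026.
- S. Tao. The minimax value of outcome feedback in budget-constrained adaptive sampling. arXiv:2611.28252, 2026.
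- P. Whittle and R. O. D. Lane. A class of situations in which a sequential estimation procedure is non-sequential. *Biometrika*, 54, 1967.

# Appendix

## A Roadmap and Notation

Appendix C proves Theorem 4 first, then Theorems 1 and 2 and Corollary 1. Appendix D proves Theorem 3. All risks are on the $X$ scale, with target $D=4d$. The transcript $\mathcal T$ includes the policy's random seed.

## B Related Work

**Finite caches and bounded means.** The model, the threshold, the three orders and the function $\Psi$ are due to [A]. So is the use of Lemma 2 below to bound the reference error. The beta equalizer goes back to Hodges and Lehmann (1950).

**When adaptivity does not help.** Sequential Bayes problems with nonsequential solutions are classical (Whittle and Lane, 1967). Tao (2026) shows that outcome feedback has no value for one Bernoulli mean under a beta prior, and derives exact minimax results. With many means sharing a budget, feedback does help under a product beta prior, which is why we change the prior on the other candidates. Antos et al. (2008) and Lin et al. (2026) compare adaptive allocation with oracle or uniform allocation on a given instance.

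**Second-order minimax theory.** Bickel (1981) and Sudijono et al. (2026) obtain second-order risks by perturbing a first-order optimal estimator. Appendix D follows this approach and also perturbs the sampling rule. It uses the beta Stein operator (Goldstein and Reinert, 2013). Our rounding is a case of balanced sampling (Deville and Tillé, 2004), and the optimal loads in Corollary 1 are balanced in the sense of Hajek (1990).

## C Proofs of the Finite-Cache Work Laws

### C.1 Scalar facts

*Proof of Lemma 1.* Differentiation gives $\partial_a\phi_a(n)=G(a)/(a+1)^2$, where

$$
G(a)=\mathbb E\frac{K_n-a^2}{(K_n+a)^2},\qquad G'(a)=-2(a+1)\,\mathbb E\frac{K_n}{(K_n+a)^3}<0.
$$

We have $G(\sqrt k)\ge0\ge G(\sqrt{k+1})$, and $G$ is affine in $n$ on $[k,k+1]$. The implicit function theorem gives part 1.

Each $\phi_a$ linearly interpolates a convex sequence, so $g$ is convex. Since $\partial_a\phi_a=0$ at the maximizer, the chain rule gives the one-sided derivatives. The bounds on $\Gamma$ follow from its definition and $k\le a^2$.

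At $a=a(n)$, put $v=\mathbb E[K_n/(K_n+a)^2]=a^2\,\mathbb E(K_n+a)^{-2}$. The MSE in part 3 is at most $v(1-\xi^2)+v\xi^2=v$, with equality for signs. Finally, $\mathbb E(K_n+a)^{-1}=v+v/a$, so $v=g(n)$. □

**Lemma 2.** *Suppose the coordinates are independent signs whose means have a product prior. Under any policy the posterior is a product. If $\xi_i\sim\pi_a$, then*

$$
\operatorname{Var}(\xi_i\mid\mathcal T)=\frac{\mathbb E[1-\xi_i^2\mid\mathcal T]}{N_i+a}.
$$

*Proof.* The policy's decisions contribute parameter-free factors to the likelihood, and the rest factors over coordinates. So $p=(1+\xi_i)/2$ has a beta posterior with parameter sum $N_i+a$. A beta variable with parameter sum $s$ has variance $\mathbb E[p(1-p)]/s$. □

Let $J_a=\int_{-1}^1(1-\xi^2)^{a/2-1}d\xi$, so that $J_{a+2}/J_a=a/(a+1)$.

**Lemma 3.**

1. *For $b>1$, $\ \mathbb E_{\pi_b}\sqrt{1-\xi^2}\ge1-1/(2b-1)$.*
2. *Let $\xi_i\sim\pi_{a_i+2}$ be independent, with $a_i\ge1$, and put*
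$$
L_i=\frac{d\pi_{a_i}}{d\pi_{a_i+2}}(\xi_i)=\frac{a_i}{(a_i+1)(1-\xi_i^2)}.
$$
*If $\bar L=w_0+\sum_iw_iL_i$, with nonnegative weights summing to one, then*
$$
\mathbb E\sqrt{\bar L}\ge1-11\sum_i\frac{w_i^{3/2}}{(a_i+1)^2}.
$$

*Proof.* By Cauchy–Schwarz, $J_b^2\le J_{b-1}J_{b+1}$. Hence

$$
\Big(\frac{J_{b+1}}{J_b}\Big)^2\ge\frac{J_{b+1}}{J_{b-1}}=\frac{b-1}b\ge\Big(\frac{2b-2}{2b-1}\Big)^2,
$$

which is part 1.

For part 2, write $\sqrt{\bar L}=w_0\bar L^{-1/2}+\sum_iw_iL_i\bar L^{-1/2}$. Jensen's inequality gives $\mathbb E\bar L^{-1/2}\ge1$. Applied to all coordinates except $i$, it gives

$$
\mathbb E[L_i\bar L^{-1/2}]\ge\mathbb E_{\pi_{a_i}}[1+w_i(L_i-1)]^{-1/2}=:1-\delta_i.
$$

Dropping the index, it suffices to show $\delta\le11\sqrt w/(a+1)^2$.

If $a\ge2.3$, then $\mathbb E_{\pi_a}L=1+2/[(a+1)(a-2)]$. Jensen's inequality yields

$$
\delta\le\frac w{(a+1)(a-2)}\le\frac{11w}{(a+1)^2}.
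$$

If $1\le a<2.3$, put $T=\xi/\sqrt{1-\xi^2}$, so that $L-1\le T^2$. Under $\pi_a$, the density of $T$ is proportional to $(1+t^2)^{-(a+1)/2}$. Thus $|T|$ is stochastically at most $|Z|$ for a standard Cauchy variable $Z$, and

$$
1-\delta\ge\mathbb E\frac1{1+wZ^2}=\frac1{1+\sqrt w}.
$$

So $\delta\le\sqrt w$, which suffices because $(a+1)^2<11$. □

### C.2 Proof of Theorem 4

The program (8) is convex and strictly feasible. Feasibility forces $r_j>1/D>1/4$, and the minimum is attained. Fix a minimizer and put $a_i=a(n_i)$.

**Upper bound.** We first record a rounding step. Any $p\in[0,1]^I$ is a mixture of vertices of the polytope $\{y\in[0,1]^I:c\cdot y=c\cdot p\}$. Each vertex has at most one fractional coordinate, which we round by a coin flip. The resulting random subset has inclusion probabilities $p_i$ and always costs at most $c\cdot p+\bar c$.

Apply this to the fractional parts of the $n_i$. It gives counts $N_i$ distributed as $K_{n_i}$, with $\sum c_iN_i\le\sum c_in_i+\bar c$. Take every fresh observation on its own row. Estimate candidate $i$ by $S_i/(N_i+a_i)$, and reference $j$ by the mean of $\lceil r_j\rceil$ fresh observations.

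Each reference estimate is unbiased and independent of all other estimates. Every edge contains a reference, so edge $pq$ has risk at most $v_p+v_q\le D$. The cost is as claimed.

**Multipliers.** Let $\lambda_e\ge0$ be Lagrange multipliers for (8), and put $\lambda_p=\sum_{e\ni p}\lambda_e$. Stationarity gives $\lambda_j=c_jr_j^2$, and $n_i$ minimizes $c_it+\lambda_ig(t)$ over $t\ge h$.

By Lemma 1, $n_i$ also minimizes the convex function $c_it+\lambda_i\phi_{a_i}(t)$ over $t\ge h$. Its right derivative there is nonnegative, so

$$
\lambda_i\le c_i\Gamma(n_i)\le c_i(a_i+1)^4.\tag{9}
$$

Complementary slackness gives

$$
\Lambda+D\sum_e\lambda_e=\sum_{i\in I}\big[c_i(n_i-h)+\lambda_ig(n_i)\big]+\sum_{j\in B}2c_jr_j.\tag{10}
$$

**Priors.** Take a feasible procedure with cost cap $W$. Let the coordinates be independent signs. Let $Q$ be the product prior with $\xi_i\sim\pi_{a_i+2}$ on $I$ and $\xi_j\sim\pi_{b_j}$ on $B$, where $b_j=\sqrt{r_j}+\frac12>1$. Put $U_j=(1-\xi_j^2)/(N_j+b_j)$.

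For an edge $ij$ with $i\in I$, apply Lemma 2 under the prior $L_iQ$. For an edge $jj'$ inside $B$, apply it under $Q$. Every Bayes risk is at most $D$, so respectively

$$
D\ge\mathbb E_Q[\phi_{a_i}(N_i)+L_iU_j],\qquad D\ge\mathbb E_Q[U_j+U_{j'}].
$$

Set $L_p=1$ for $p\in B$, and let $\bar L_j=\sum_{p:\,pj\in F}(\lambda_{pj}/\lambda_j)L_p$. Weight the edge inequalities by $\lambda_e$ and add $W\ge\mathbb E_Q\sum_pc_p(N_p-h)$:

$$
W+D\sum_e\lambda_e\ge\sum_{i\in I}\mathbb E_Q\big[c_i(N_i-h)+\lambda_i\phi_{a_i}(N_i)\big]+\sum_{j\in B}c_j\,\mathbb E_Q\big[N_j-h+r_j^2\bar L_jU_j\big].\tag{11}
$$

**Pointwise minimization.** Since $N_i\ge h$, each candidate term in (11) is at least its counterpart in (10). For a reference, the arithmetic–geometric mean inequality gives

$$
N_j+b_j+r_j^2\bar L_jU_j\ge2r_j\sqrt{1-\xi_j^2}\,\sqrt{\bar L_j}.
$$

The right side does not involve the policy. Its two square roots are independent under $Q$, and their means lie in $[0,1]$.

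By (9), the candidate weights $w_i=\lambda_{ij}/\lambda_j$ satisfy $\sqrt{w_i}/(a_i+1)^2\le\sqrt{\bar c/c_j}\,/r_j$. Lemma 3 and the inequality $xy\ge x+y-1$ on $[0,1]^2$ now bound the $j$th term of (11) below by

$$
2c_jr_j\Big(1-\frac1{2\sqrt{r_j}}-\frac{11\sqrt{\bar c/c_j}}{r_j}\Big)-c_j(h+b_j).
$$

Subtracting (10) proves the lower bound. □

### C.3 Proofs of Theorem 1 and Corollary 1

For a star with $B=\{0\}$, all $n_i$ agree at the optimum. Then (8) is (1), and Theorem 4 gives (2).

Now fix $d\le d_0(h)$ and write $\Gamma=\Gamma(\nu)$. By convexity,

$$
g(n)+1/r\le D\quad\Longrightarrow\quad n\ge\nu+\Gamma/r.\tag{12}
$$

The continuous function $y\mapsto[D-g(\nu+\Gamma/y)]^{-1}-y$ tends to $1/D$ at zero. It is bounded at infinity by Taylor's theorem. Hence some constant $C\ge2/D$ satisfies

$$
g(\nu+\Gamma/y)+1/(y+C)\le D\qquad\text{for all }y>0.\tag{13}
$$

For the star, (12) and (13) with $y=\rho=\sqrt{\Gamma M}$ give

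$$
2\rho\le r_*+\rho^2/r_*\le\Lambda-(\nu-h)M\le2\rho+C.
$$

It follows that $(\sqrt{r_*}-\sqrt\rho)^2\le(r_*-\rho)^2/r_*\le C$. Substituting in (2) proves (3), (4) and (6).

For Corollary 1, let $(x_{ij})$ be a split attaining $\mathcal S$. Averaging (12) with the weights $x_{ij}$ gives, at a minimizer of (8),

$$
\Lambda-(\nu-h)|I|\ge\sum_j(r_j+\Gamma\ell_j/r_j)\ge2\sqrt\Gamma\,\mathcal S.
$$

Candidate $i$ sends mass only to neighbors of least load, since otherwise a small transfer would increase $\sum_j\sqrt{\ell_j}$. Call this load $\ell(i)>0$. Then $\sum_i\ell(i)^{-1/2}=\mathcal S$.

By (13), the point $r_j=\sqrt{\Gamma\ell_j}+C$, $n_i=\nu+\sqrt{\Gamma/\ell(i)}$ is feasible. Thus

$$
\Lambda-(\nu-h)|I|\le2\sqrt\Gamma\,\mathcal S+C|B|.
$$

This also bounds $\sum_jr_j$ at the minimizer, so $\sum_j\sqrt{r_j}=O(|B|+\sqrt{|B|\mathcal S})$. Theorem 4 completes the proof. □

### C.4 Proof of Theorem 2

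**Part 1.** Put $\rho=\sqrt{\Gamma(h)M}$, so that $h\sqrt M\le\rho\le4h\sqrt M$. In (1), substitute $n=h+y\rho/M$ and $r=z\rho$.

For bounded $y$, we have $n/h\to1$. Since $\Gamma$ is right-continuous and $\Gamma(n)\sim n^2$, also $\Gamma(n)/\Gamma(h)\to1$, uniformly in $h$ and bounded $y$. Integrating $g'=-1/\Gamma$ gives $\rho[g(h)-g(n)]=y+o(1)$.

The constraint becomes $1/z\le y+4t+o(1)$. Therefore

$$
\Lambda/\rho\to\min_{z>0}\{z+(1/z-4t)_+\}=\Psi(t).
$$

The errors in (2) are $o(\rho)$.

**Part 2.** If $h/\Lambda\to0$, use (2). By passing to subsequences, it remains to treat $\Lambda=O(h)$, which forces $h\to\infty$. The minimizer then has $n/h\to1$ and $r_*=O(h)$. Since $Dh\le2$, we may assume $Dh\to1+\kappa$ with $0<\kappa\le1$.

Taking $n=h$ in (1) gives $\Lambda\le(1+o(1))h/\kappa$. It suffices to prove $W^\star\ge(1-o(1))h/\kappa$.

Fix an integer $M_0\ge2/\kappa^2$. Make all but $M_0$ candidates constant, and ignore them. Under $P_0$, let $X_0$ be a uniform sign. Given $X_0$, let $X_1,\dots,X_{M_0}$ be independent signs with mean $-\kappa X_0$. Every query set $A$ satisfies

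$$
\sum_{i=1}^{M_0}\mathbb E_0\big(\mathbb E_0[X_i\mid X_A]\big)^2\le M_0\kappa^2|A|.\tag{14}
$$

There are three cases:

- If $A=\{0\}$, equality holds.
- If $A$ is one candidate, the left side is $1+(M_0-1)\kappa^4$. This is below $M_0\kappa^2$ by $(1-\kappa^2)(M_0\kappa^2-1-\kappa^2)\ge0$.
- If $|A|\ge2$, conditioning also on $X_0$ bounds the left side by $|A|+M_0\kappa^2$. Both summands are at least 2, so their sum is at most their product.

Fix $0<\eta<1$. Let $dP_t=(1+\sum_it_iX_i)\,dP_0$ with $|t_i|\le\eta/M_0$. The $i$th contrast has derivative $1+\kappa$ in $t_i$.

Observing $X_A$ gives Fisher information about $t_i$ at most $(1-\eta)^{-1}$ times the $i$th term of (14). Successive row scores are martingale differences, so expected information adds under adaptive queries. With cap $W$, the transcript information averaged over $i$ is therefore at most $(h+\kappa^2W)/(1-\eta)$.

We use the van Trees inequality (Gill and Levit, 1995). For a smooth scalar model and a smooth prior vanishing at the ends of its interval, the Bayes risk for a smooth target $\vartheta(t)$ is at least $(\mathbb E\vartheta')^2/(\mathbb E\mathcal I(t)+\mathcal I_{\rm prior})$, where $\mathcal I$ denotes Fisher information.

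Give the $t_i$ independent densities proportional to $\cos^2(\pi M_0t_i/(2\eta))$, each with information $\pi^2M_0^2/\eta^2$. Apply the inequality to $t_i$ given the other parameters. Averaging over those parameters and over $i$, Jensen's inequality gives

$$
(1+\kappa)^2\le D\Big[\frac{h+\kappa^2W}{1-\eta}+\frac{\pi^2M_0^2}{\eta^2}\Big].
$$

Letting $h\to\infty$ and then $\eta\to0$ yields $\liminf W^\star/h\ge1/\kappa$. □

## D Proofs for the Price of Precommitment

Write $\Gamma=\Gamma(\nu)$, $\sigma=\sigma(\nu)$ and $k=\lfloor\nu\rfloor$. For one edge, let $\xi$ and $z$ be the candidate and reference means. Constants may depend on $h$ and $d$. Inequality (6) was proved in Appendix C.3.

Both upper bounds use the following conversion from risk to work.

**Lemma 4.** *Let $R=\lceil\rho\rceil$ and fix $\varsigma\ge0$. Suppose that, uniformly for $n\in[\nu,\nu+2\Gamma/R]$, work $M(n-h)+R+1$ achieves risk at most*

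$$
g(n)+R^{-1}-2\varsigma R^{-3/2}+O(R^{-2}).
$$

*Then work $(\nu-h)M+2\rho-2\varsigma\sqrt\rho+O(1)$ is feasible.*

*Proof.* On this interval, $g(n)=D-(n-\nu)/\Gamma+O(R^{-2})$. Take $n=\nu+\Gamma(R^{-1}-2\varsigma R^{-3/2}+CR^{-2})$ with $C$ a large constant, and use $M\Gamma=\rho^2$. □

### D.1 The precommitted upper bound

If $\nu$ is an integer, the construction in Appendix C.2 satisfies Lemma 4 with $\varsigma=0$. Otherwise use the same layout, with candidate count $N\sim K_n$ and the mean $\bar Z$ of $R$ fresh reference observations. Put

$$
u=\frac1{N+a(n)},\qquad e_0=1-u\,\frac{\mathbb Eu}{\mathbb Eu^2}.\tag{15}
$$

Then $\mathbb E[ue_0]=0$ and $\mathbb Ee_0=\mathbb Ee_0^2=\sigma(n)^2$.

Report $uS-(1-\varepsilon)\bar Z$, where $\varepsilon=e_0/[\sigma(n)(\sqrt R+1)]$. Given $N$, the two errors are independent, with means $-a(n)u\xi$ and $-\varepsilon z$. Their product averages to zero. The risk is therefore at most

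$$
g(n)+\frac{1-z^2}R\Big(1-\frac{2\sigma(n)}{\sqrt R+1}+m(R)\Big)+z^2m(R).
$$

We have $m(R)=R^{-1}-2R^{-3/2}+O(R^{-2})$, $\sigma(n)=\sigma+O(R^{-1})$ and $\sigma\le1$. So Lemma 4 applies with $\varsigma=\sigma$.

### D.2 The precommitted lower bound

Take an optimal precommitted procedure. Let $N$ be the count of a candidate with least expected count, and in this subsection put $R=\mathbb EN_0$. Then

$$
M(\mathbb EN-h)+R-h\le W^{\rm pre}\le(\nu-h)M+O(\sqrt M).\tag{16}
$$

Let this candidate and the reference be independent signs, and make the other coordinates constant. Put $a=a(\nu)$ and $u=1/(N+a)$. The counts are independent of the parameters.

**The counts are nearly determined.** The prior $\pi_a\otimes\pi_{\sqrt R}$, Lemma 2 and Jensen's inequality give $D\ge\mathbb E\phi_a(N)+m(R)$. The sequence $\phi_a(1),\phi_a(2),\dots$ is strictly convex. Hence, for some constant $\eta>0$,

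$$
\phi_a(N)\ge D-(N-\nu)/\Gamma+\eta\operatorname{dist}(N,\{k,k+1\}).\tag{17}
$$

Together these give

$$
\mathbb EN-\nu\ge\Gamma\big[m(R)+\eta\,\mathbb E\operatorname{dist}(N,\{k,k+1\})\big].
$$

By (16), $R=\Theta(\sqrt M)$, and both $\mathbb EN-\nu$ and the expected distance are $O(1/R)$. The law of $N$ is therefore within $O(1/R)$ of that of $K_\nu$ in total variation. In particular,

$$
\tilde\sigma^2:=\operatorname{Var}(u)/\mathbb Eu^2=\sigma^2+O(1/R).
$$

**A correlated prior.** Write $\xi=\tanh\alpha$ and $z=\tanh\beta$. Draw $\xi\sim\pi_a$. Independently, let $\beta+\kappa\alpha$ be centered normal with variance $\tau$, where

$$
\kappa=\frac{\mathbb Eu}{R\,\mathbb Eu^2},\qquad\tau=\tilde\sigma R^{-1/2}+R^{-1}.
$$

The posterior density of $(\alpha,\beta)$ is proportional to $e^{-\Phi}$, with

$$
\Phi=(N+a)\log\cosh\alpha+N_0\log\cosh\beta+\frac{(\beta+\kappa\alpha)^2}{2\tau}-S\alpha-S_0\beta.
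$$

Let $\partial=u\,\partial_\alpha-R^{-1}\partial_\beta$ and $\vartheta=\xi-z$. The posterior has exponential tails. Integration by parts under it gives

$$
\mathbb E\,\partial\Phi=0,\qquad \mathbb E[\vartheta\,\partial\Phi]=\mathbb E\,\partial\vartheta,\qquad \mathbb E(\partial\Phi)^2=\mathbb E\,\partial^2\Phi.
$$

Expanding $\operatorname{Var}(\vartheta-\partial\Phi\mid\mathcal T)\ge0$ yields

$$
\operatorname{Var}(\vartheta\mid\mathcal T)\ge\mathbb E\Big[u(1-\xi^2)+\Big(\frac2R-\frac{N_0}{R^2}\Big)(1-z^2)\,\Big|\,\mathcal T\Big]-\frac{(\kappa u-1/R)^2}\tau.
$$

Now average over transcripts. We have $\mathbb E(\kappa u-1/R)^2=\tilde\sigma^2/R^2$ and $\mathbb Ez^2\le\mathbb E\beta^2=\tau+O(R^{-2})$. Since $\tilde\sigma\le\sigma+O(R^{-1/2})$,

$$
D\ge\mathbb E\phi_a(N)+R^{-1}-2\sigma R^{-3/2}-O(R^{-2}).
$$

Write $R=y\rho$, where $y$ is bounded away from zero and infinity. By (16) and (17),

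$$
W^{\rm pre}-(\nu-h)M\ge2\rho+\rho(y-1)^2/y-2\sigma\sqrt\rho\,y^{-3/2}-O(1).
$$

Replacing $y^{-3/2}$ by 1 costs $O(\sqrt\rho\,|y-1|)$, which the quadratic term absorbs up to $O(1)$. This proves (5). □

### D.3 An adaptive improvement

Assume that $\nu>h+1$ is not an integer. Then $\sigma>0$, $k\ge2$, and each candidate's $k$th observation is fresh. By (5) and (6), it suffices to satisfy Lemma 4 with some $\varsigma>\sigma$.

Replace each observed score by an independently randomized sign with that conditional mean. All means are preserved, so we may assume that the scores are signs. Take every fresh observation on its own row.

**Step 1: polynomial identities.** Let $X_1,\dots,X_{k+1}$ be one candidate's signs. For $s$ near $\nu$, put $a=a(s)$, $u_N=1/(N+a)$ and $\hat\xi_N=u_N(X_1+\dots+X_N)$. Define

$$
\mathcal Af=(1-\xi^2)f'-a\xi f.
$$

For fixed $N$ and any function $e$ of the first $N$ signs, differentiating the likelihood gives

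$$
\mathbb E_\xi[(\hat\xi_N-\xi)e]=u_N\,\mathcal A(\mathbb E_\xi e).\tag{18}
$$

The operator $\mathcal A$ raises polynomial degree by exactly one, and $\mathbb E_{\pi_a}\mathcal Af=0$. Also, every polynomial of degree at most $k+1$ has an unbiased estimator from $k+1$ signs. Counting dimensions gives the following fact.

(∗) When $N\sim K_\nu$, every polynomial of degree at most $k+2$ with $\pi_a$-mean zero equals $\mathbb E_\xi[(\hat\xi_N-\xi)e]$ for a statistic $e$ supported on $\{N=k+1\}$. The statistic can be chosen linearly in the polynomial.

For fixed $N\ge k$, the identity $\mathbb E_\xi(X_k-\xi)^3=-2\xi(1-\xi^2)$ gives

$$
\mathbb E_\xi[X_k(\hat\xi_N-\xi)^2]=\xi(1-\xi^2)\big[u_N-(a+1)(a+2)u_N^2\big]+a^2u_N^2\xi=-\mathcal Af_N,\tag{19}
$$

where

$$
f_N=(1-\xi^2)\Big[\frac{u_N}{a+2}-(a+1)u_N^2\Big]+au_N^2.
$$

Put $f=f_{k+1}-f_k$. Then

$$
\mathbb E_{\pi_a}f=\frac{a(u_{k+1}-u_k)}{(a+1)(a+2)}\ne0.
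$$

Let $\tilde f$ be the unbiased estimator of $f$ obtained by replacing $\xi^2$ with $X_1X_2$. With $e_0$ from (15) at $n=s$, define

$$
e_1=\tilde f/(2u_N),\qquad e=e_0+\psi e_1,
$$

where $\psi$ is a small constant chosen below.

At $s=\nu$, let $\bar b=\mathbb Ee$ and $q=\mathbb Ee^2$, with $\xi\sim\pi_a$ and $N\sim K_\nu$. At $\psi=0$, the ratio $\sigma_\psi=\bar b/\sqrt q$ equals $\sigma$. Its derivative there is

$$
\frac{\mathbb E[(1-e_0)e_1]}\sigma=\frac{\mathbb Eu}{2\sigma\,\mathbb Eu^2}\,\mathbb E_{\pi_a}f\ne0.
$$

Hence $\sigma_\psi>\sigma$ for all small $\psi$ of one sign.

**Step 2: a scalar procedure.** Given small parameters $\mu$ and $\omega\ge0$, observe $k$ signs. Observe one more with probability $s-k+\psi\mu X_k$, and report

$$
T=\hat\xi_N+\mu e+\mu^2e_2+\omega e_3,
$$

with $e_2$ and $e_3$ still to be chosen. The risk $\mathcal R$ and bias $\mathcal B$ of $T$ are smooth in $(s,\mu,\omega)$. They are polynomials of degree at most $k+2$ in $\xi$.

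At $\mu=\omega=0$, Lemma 1 gives $\mathcal R=g(s)$. There also $\partial_\mu\mathcal R=0$ for all $s$ and $\xi$. Indeed, the change in sampling contributes $-\psi\mathcal Af$ by (19). The change in the estimator contributes $\psi\mathcal Af$, by (18) and $\mathbb E[ue_0]=0$.

Now expand at $(s,\mu,\omega)=(\nu,0,0)$, and let $b(\xi)=\partial_\mu\mathcal B$ there. Under $\pi_a$, $\hat\xi_N$ is the posterior mean for every stopping rule. Therefore

$$
\int\mathcal B\,d\pi_a=\mathbb E(T-\hat\xi_N),\qquad\int\mathcal R\,d\pi_a=\mathbb E(\hat\xi_N-\xi)^2+\mathbb E(T-\hat\xi_N)^2.
$$

The term $\mathbb E(\hat\xi_N-\xi)^2$ is affine in $\mu$. So $b$ has prior mean $\bar b$, and the $\mu^2$ coefficient of $\mathcal R$ has prior mean $q$.

By (∗), choose $e_2$ to make that coefficient identically $q$. Choose $e_3$ to make $\partial_\omega\mathcal R=2(b-\bar b)$. Taylor's theorem gives

$$
\mathcal R=g(s)+q\mu^2+2\omega(b(\xi)-\bar b)+O\big((\mu^2+\omega)(|\mu|+|s-\nu|+\omega)\big).\tag{20}
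$$

The statistics depend polynomially on $\psi$, so the constant is uniform for small $\psi$.

**Step 3: the policy.** Take $R$ and $n$ as in Lemma 4, and fix $0<\theta<1$. Let $\bar Z$ be the mean of $R$ fresh reference signs. Bring every candidate to $k$ observations, and let $G$ be the average of the candidates' $k$th signs. Set

$$
\epsilon=\frac\theta{\sqrt{qR}},\qquad\omega=\frac\epsilon R,\qquad\gamma=\frac{\psi G}{2q\Gamma},\qquad\mu=\epsilon\bar Z-\gamma,\qquad s=n-\psi\mu G.
$$

Complete the scalar procedure for each candidate, and report $T-\bar Z$.

For small $\psi$ and large $M$, the continuation probabilities lie in $(0,1)$. They always sum to $M(n-k)$. The rounding of Appendix C.2 thus keeps the work at most $M(n-h)+R+1$ on every run.

**Step 4: its risk.** Fix a candidate. Its expected loss given the first-stage data is uniformly Lipschitz in $G$. Deleting its own term from $G$ therefore changes its risk by $O(1/M)=O(R^{-2})$.

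After this deletion, $G$ is independent of the candidate's signs and of $\bar Z$, because it uses different fresh rows. Condition on $G$, and put

$$
\mathcal E=|\gamma|^3+|\gamma|/R+R^{-3/2}|z|+R^{-2}.
$$

Since $s=n-2q\Gamma\mu\gamma$,

$$
g(s)=g(n)+2q\mu\gamma+O(|\mu\gamma|/R+\mu^2\gamma^2).
$$

This remainder and the one in (20) are both $O(|\mu|^3+|\gamma|^3+|\mu|/R+R^{-2})$. Their means are $O(\mathcal E)$, because $\mathbb E|\bar Z|\le|z|+R^{-1/2}$. Using $\mu^2+2\mu\gamma=\epsilon^2\bar Z^2-\gamma^2$, we obtain

$$
\mathbb E\mathcal R=g(n)+\theta^2z^2/R-q\gamma^2+2\omega(b(\xi)-\bar b)+O(\mathcal E).
$$

As a function of $\bar Z$, the bias $\mathcal B$ has derivative $\epsilon[b(\xi)+O(|\gamma|+R^{-1/2})]$. Since $\operatorname{Var}\bar Z=(1-z^2)/R$, the mean value theorem gives

$$
\mathbb E[\mathcal B\,(\bar Z-z)]=\omega b(\xi)+O(\mathcal E).
$$

The edge risk is $\mathbb E\mathcal R-2\mathbb E[\mathcal B\,(\bar Z-z)]+(1-z^2)/R$. It equals

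$$
g(n)+R^{-1}-2\theta\sigma_\psi R^{-3/2}-(1-\theta^2)z^2/R-q\gamma^2+O(\mathcal E),
$$

with a constant uniform in $\theta$, small $\psi$ and the population.

We have $|\gamma|=O(|\psi|)$, and $q\to\sigma^2>0$ as $\psi\to0$. Fix $\psi$ with $\sigma_\psi>\sigma$, small enough that the $|\gamma|^3$ error is at most $q\gamma^2/2$. Then fix $\theta<1$ with $\theta\sigma_\psi>\sigma$.

Completing squares, the negative terms in $\gamma^2$ and $z^2$ absorb the errors $|\gamma|/R$ and $R^{-3/2}|z|$ up to $O(R^{-2})$. Lemma 4 applies with $\varsigma=\theta\sigma_\psi>\sigma$. This proves (7) and completes the proof of Theorem 3. □
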